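\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defi}{Definition}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Unrolled Subspace Denoising Simulates Standard Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The attention-only transformer (AoT) of Wang et al.\ stacks the steps of a subspace denoiser. It has no MLP, and each head uses one orthonormal basis as its query, key, value and output matrix. We prove that these restrictions cost little in model size. Consider a standard transformer with $L$ sublayers, width $d$, MLP width $m$, and $H$ heads of dimension $p$. On any bounded set of inputs of a given length, it is approximated uniformly within $\eps$ by a softmax AoT with $O(L)$ layers and width $O(d+m+H(p+\log(M/\eps)))$, where $M$ measures the range and conditioning of the target. The size does not depend on the sequence length. When $m,Hp=\Theta(d)$ and $\log(M/\eps)=O(p)$, the number of parameters grows by only a \emph{constant factor}. The result holds for causal and bidirectional attention, for every positive step size, and with the subspaces of all layers \emph{arbitrarily close to one prescribed orthogonal family}. It uses one prefix token, many five-dimensional heads, and positional encodings of very large norm. In contrast, if all layers share exactly the same five-dimensional subspaces, then no depth or width beats the zero predictor on a simple task with six tokens.
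\end{abstract}

\section{Introduction}

A transformer layer \cite{vaswani} combines an MLP, normalization, skip connections, and attention heads with four independent weight matrices. This design was found by experiment, and further experiments indicate that much of it can be changed or removed \cite{he,kitaev,sukhbaatar}. White-box architectures take the opposite route. They derive every layer from an explicit algorithm and keep only what that algorithm requires \cite{gregor,crate}.

Wang et al.\ \cite{aot} obtained a particularly small architecture in this way. They model tokens as noisy samples from mutually orthogonal subspaces and unroll a denoiser for that model. The resulting attention-only transformer (AoT) consists of multi-head subspace self-attention and skip connections. They ask whether so minimal a network can come close to a standard transformer, and they suggest that subspace denoising is the central mechanism of transformers.

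Their evidence on this question is empirical. Their theory treats the signal-to-noise ratio of a thresholded iteration whose subspaces are known and shared by all layers. Their experiments use the plain softmax and layer-dependent bases, and leave a visible gap: on LAMBADA, the two subspace models reach accuracies $0.25$ and $0.29$, against $0.40$ for GPT-2. Such a gap could come from training. It could also mean that a stack of denoisers is unable to represent what a transformer of similar size represents. We therefore study the following question:
\begin{center}
\emph{Can unrolled subspace denoising, with no other operation,\\ compute what a standard transformer computes at comparable size?}
\end{center}

\subsection{Related Works}

\paragraph{White-box transformers.} Subspace self-attention was introduced in CRATE \cite{crate}, where it alternates with a sparse coding step. Attention-only variants appear in \cite{aot,bai}. These works derive and train the architectures. To our knowledge, neither an efficient simulation theorem nor universal approximation was known for the AoT.

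\paragraph{Transformers without MLP layers.} The closest result is due to Huben and Morris \cite{huben}. They implement a SiLU neuron by a head that divides its attention between the current token and a bias token, a relative of the persistent memory of \cite{sukhbaatar}. We use this gating idea. Their heads have unconstrained weights and need either a special mask or one extra coordinate per position, and their network retains LayerNorm. Universal approximation was proved for transformers with MLPs in \cite{yun} and for attention alone in \cite{hu}, again with unconstrained heads. Attention-only and standard models are compared empirically in \cite{ndubuaku}.

\paragraph{Attention with fewer free weights.} Shared projections have been tested in \cite{kayyam,kitaev}. Karbevski and Mijoski \cite{karbevski} show that one of the query, key and value matrices can be replaced by the identity, under conditions on normalization and skip connections and with the MLPs retained. Liu, Andoni and Hsu \cite{liu} fix all internal weights and encode a target transformer in the embedding. Their simulation is exact, but its heads are untied and its width is exponential in the depth when there are two or more heads. We tie all four matrices, require orthonormality, and remove both MLPs and normalization. Our simulation is approximate.

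\subsection{Our Contributions}

We answer the question affirmatively for approximation on bounded inputs, allowing one prefix token and positional encodings of unrestricted norm.
\begin{itemize}[leftmargin=*]
\item \textbf{Simulation at comparable size.} An AoT with $O(L)$ layers and width $O(d+m+H(p+\log(M/\eps)))$ approximates a standard transformer within $\eps$, including its MLPs, LayerNorms and untied heads (Theorem~\ref{thm:main}). Here $M$ is the scale of the target (Definition~\ref{def:scale}). The AoT has $H$ heads of dimension $2p+2$, and its other heads have dimension five.
\item \textbf{A dichotomy between shared and nearly shared subspaces.} With exactly shared subspaces, AoTs with five-dimensional heads are not universal at any size. If each layer may tilt these subspaces by any fixed positive amount, they are universal on compact sets (Theorem~\ref{thm:dich}).
\item \textbf{Erasure by denoising layers.} The main technical step shows that, with auxiliary heads, fourteen nearly identical denoising layers can apply any linear map to bounded token data, to any accuracy (Propositions~\ref{prop:tilt} and~\ref{prop:erase}). Singular maps are included, so the same coordinates can be reused throughout the network.
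\end{itemize}
These are statements about representation. We make no claim that training finds the networks we construct.

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=1/(1+e^{-t})$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. For a matrix of tokens, $|Z|$ is the largest norm of a column. The set of $D\times p$ matrices with orthonormal columns is $\mathcal O^{D\times p}$.

\section{Technical Approach and Justification}

An input is a sequence $X=[x_1,\dots,x_N]\in\R^{d\times N}$. For $0\le i\le N$, let $V_i$ be the set of input positions visible from position $i$. Thus $V_i=[N]$ for bidirectional attention and $V_i=[i]$ for causal attention, where $[0]=\emptyset$. The two architectures below use the same choice.

\subsection{The Two Architectures}

Let $U=[U_1,\dots,U_K]$ have orthonormal columns, with $U_k\in\mathcal O^{D\times p_k}$. We call $U$ an \emph{orthogonal family}. For a step size $\eta>0$, the denoising layer of \cite{aot} acts on $Z=[z_0,\dots,z_N]$ by
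\begin{equation}\label{eq:layer}
F_U(Z)=Z+\eta\sum_{k=1}^K U_kU_k^TZ\,\varphi\big(Z^TU_kU_k^TZ\big).
\end{equation}
In column $i$, the map $\varphi$ is the softmax over the rows $\{0\}\cup V_i$. Token $0$ is a prefix, like a class or beginning-of-sequence token.

\begin{defi}\label{def:aot}
An AoT with $S$ layers and width $D$ sets $z^{(0)}_0=e_0$ and $z^{(0)}_i=Ex_i+e_i$, computes $Z^{(l)}=F_{U^{(l)}}(Z^{(l-1)})$ for $l\in[S]$, and outputs $Wz_i^{(S)}$ for $i\in[N]$. Here $E$ and $W$ are matrices, the $e_i$ are positional encodings, and the $U^{(l)}$ are orthogonal families with the same head dimensions. The AoT has \emph{tilt at most $\tau$ about $U$} if $\|U^{(l)}-U\|\le\tau$ for all $l$.
\end{defi}

\begin{defi}\label{def:tf}
A \emph{standard transformer} is a composition of $L$ sublayers of the following types, where $\hat x_i$ denotes either $x_i$ or a LayerNorm of $x_i$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
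\item LayerNorm: $x_i\mapsto\gamma\odot\Pi x_i\,(\|\Pi x_i\|^2/d+\eps_0)^{-1/2}+\gamma'$, where $\eps_0\in(0,1]$ and $\Pi$ is the centering projection or the identity.
\item MLP: $x_i\mapsto x_i+W_2\,\mathrm{act}(W_1\hat x_i+b_1)+b_2$, where $W_1$ has $m$ rows. The activation is ReLU, SiLU, the $\tanh$ form of GELU, or a gated version of one of these.
\item Attention: with $q_i^h,k_i^h,v_i^h\in\R^p$ affine in $\hat x_i$,
\[
x_i\mapsto x_i+b+\sum_{h=1}^H W^O_h\,\frac{\sum_{j\in V_i}e^{\ip{q^h_i}{k^h_j}}v^h_j}{\sum_{j\in V_i}e^{\ip{q^h_i}{k^h_j}}}.
\]
\end{enumerate}
\end{defi}

Any additive positional encoding of the target is regarded as part of $X$. We summarize the numerical behavior of the target by one number.

\begin{defi}\label{def:scale}
A number $M\ge2$ is a \emph{scale} for a standard transformer on $\X\subset\R^{d\times N}$ if it bounds $d,m,H,p,1/\eps_0$ and all parameter norms, and the following holds. Whenever $X\in\X$ and each sublayer output is perturbed by at most $\delta\le1/M$ in $|\cdot|$, all sublayer inputs have $|\cdot|\le M$, all visible logits lie in $[-\log M,\log M]$, and the final output moves by at most $M\delta$.
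\end{defi}

On bounded sets, every sublayer is bounded and Lipschitz in $|\cdot|$, with constants independent of $N$. Hence a scale exists whenever the input tokens lie in a ball, and it can be chosen independently of $N$.

\subsection{Computing with a Denoising Operator}

The layer \eqref{eq:layer} has symmetric scores and no token-wise nonlinearity. It also has no evident way to discard information. In the bidirectional case it maps $z_i$ to $z_i+\eta\nabla\Phi(z_i)$, where $\Phi(z)=\sum_k\log\sum_j\exp(z^TU_kU_k^Tz_j)$ is convex (compare \cite{ramsauer}). The distance between two tokens therefore never decreases. Since the bases are orthonormal and $\eta$ is fixed, there is also no weight scale with which to drown out old intermediate results. Giving every layer fresh coordinates would multiply the width by $L$. We remove these obstacles in three steps.

\paragraph{Tilts provide shifts and key biases.} For orthogonal $Q$ we have
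\begin{equation}\label{eq:frame}
F_{Q^TU}(Z)=Q^TF_U(QZ).
\end{equation}
Alternating one fixed denoiser with small rotations thus gives an AoT of small tilt. A small rotation toward a large positional encoding acts as a position-dependent shift. Moreover, if one coordinate of a head holds $R+\beta_i/R$ with $R$ large, it adds approximately $\beta_j$ to the logit of key $j$.

\paragraph{Key biases provide erasure.} Suppose a head divides its attention between the current token and a zero prefix. It then multiplies the token by $1+\eta\sigma(t)$, where $t$ is the logit of the token with itself. Let one coordinate hold $\vartheta+\xi$, with $\vartheta$ large and known. A key bias can make $t$ a small negative multiple of $\xi$, so that the result is independent of $\xi$ to first order. The tied weights force a term $\xi^2$ into $t$, which a second head computes and cancels. A quadratically convergent iteration then cleans both heads.

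\paragraph{Parity provides asymmetric attention.} Tokens of one parity hold queries, while the others hold their own keys or those of their predecessors. Four such passes and one local term give the numerator and denominator of an untied head. The final division and the square root in LayerNorm are the only sources of the logarithmic term in our width bound.

\section{Main Results}

\subsection{Simulation of Standard Transformers}

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $T$ be a standard transformer with scale $M$ on $\X\subset\R^{d\times N}$. Let $\eta>0$ and $\eps,\tau\in(0,1)$, and put
\[
n=d+m+H\big(p+\lceil\log(M/\eps)\rceil\big).
\]
Let $U$ be any orthogonal family in $\R^D$ with $H$ heads of dimension at least $2p+2$, at least $Cn$ further heads of dimension at least $5$, and $D-\sum_kp_k\ge Cn$. Then there is an AoT $f$ with step size $\eta$, at most $CL$ layers, and tilt at most $\tau$ about $U$, such that
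\[
\sup_{X\in\X}|f(X)-T(X)|\le\eps .
\]
The matrices $E$ and $W^T$ have orthonormal columns. The positional encodings span at most eight dimensions and satisfy
\begin{equation}\label{eq:range}
\log\|e_i\|\le CL^4\log\frac{LMN(\eta+\eta^{-1})}{\eps\tau}.
\end{equation}
\end{thm}

We prove the theorem in Appendix~\ref{app:main}. Its consequences and its costs are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Constant-factor overhead.} We may take $D=O(n)$. The layers then have $O(Ln^2)$ parameters and use $O(L(Nn^2+N^2n))$ arithmetic operations. If $m,Hp=\Theta(d)$ and $\log(M/\eps)=O(p)$, these match the usual counts for a transformer up to a constant factor. The last condition allows logits of size $O(p)$, and it allows weights, activations, error amplification and $1/\eps$ of size $e^{O(p)}$.
\item \textbf{Denoising tests do not determine the computation.} The depth bound does not depend on $\tau$. Fix any radius $R$. By uniform continuity, for small enough $\tau$ our layers follow the shared-subspace iteration as closely as desired on all $Z$ with $|Z|\le R$. They pass the same bounded denoising tests whichever $T$ they simulate. The simulation itself takes place at larger norms.
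\item \textbf{What the simulation needs.} Without a prefix, the first causal output would be affine in $x_1$. With all $e_i=0$, the network would be an odd function. So neither ingredient can simply be dropped. The dynamic range \eqref{eq:range} is large, although its logarithm is polynomial in $L$. The size bound uses $O(n)$ small heads. Equal head dimensions are also covered by the theorem, but at width $O(np)$.
\end{itemize}

\subsection{Shared versus Tilted Subspaces}

The analysis in \cite{aot} uses one family $U$ for all layers, whereas the trained models do not. The next theorem shows that this difference matters, however small it is.

\begin{thm}\label{thm:dich}
The following hold for both bidirectional and causal attention.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $d=N\ge2$, and let $X$ be uniformly distributed on the orthogonal $d\times d$ matrices. Consider an AoT of any depth and width, with tilt $0$ and all head dimensions less than $d$. Every entry $g(X)$ of its output satisfies
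\[
\mathbb E\,(g(X)-\det X)^2\ge1=\mathbb E\,(\det X)^2 .
\]
\item Let $\X\subset\R^{d\times N}$ be compact and $G:\X\to\R^{d\times N}$ continuous. In the causal case, assume that column $i$ of $G$ depends only on $x_1,\dots,x_i$. For every $\eps>0$ there are a depth $S$ and an orthogonal family $U$ with five-dimensional heads such that, for all $\eta,\tau>0$, some AoT with $S$ layers, step size $\eta$ and tilt at most $\tau$ about $U$ approximates $G$ uniformly within $\eps$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:dich}. For example, shared five-dimensional subspaces give an output uncorrelated with the orientation of six orthonormal tokens in $\R^6$. Any positive tilt allows that orientation to be computed.

\section{Conclusion}

On bounded inputs, unrolled subspace denoising approximates standard transformers with a constant-factor increase in depth and width, apart from an additive logarithmic term in the width. A prefix token, many small heads and large positional encodings take the place of MLPs, normalization and untied weights. Some variation of the subspaces across layers is necessary for bounded head dimension, and an arbitrarily small variation suffices. This supports the minimal architecture of \cite{aot} as a model class. It also shows that the denoising form of the layers says little, by itself, about the function they compute. We leave open whether comparable size is possible with moderate token norms or with only $O(H)$ heads, and what training can find.

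\begin{thebibliography}{99}\small
\bibitem{amsel} N.~Amsel, G.~Yehudai, and J.~Bruna. On the benefits of rank in attention layers. arXiv:2407.16153, 2024.
\bibitem{bai} Y.~Bai, L.~Wang, H.~Jiang, N.~Sun, L.~Hou, and B.~Yan. Attention-only white-box transformer via LeJEPA-based self-supervised pretraining. arXiv:2608.04213, 2026.
\bibitem{bennett} C.~H. Bennett. Logical reversibility of computation. \emph{IBM Journal of Research and Development}, 17:525--532, 1973.
\bibitem{gregor} K.~Gregor and Y.~LeCun. Learning fast approximations of sparse coding. In \emph{ICML}, 2010.
\bibitem{he} B.~He and T.~Hofmann. Simplifying transformer blocks. In \emph{ICLR}, 2024.
\bibitem{hu} J.~Y.-C. Hu, H.~Liu, H.-Y. Chen, W.~Wu, and H.~Liu. Universal approximation with softmax attention. arXiv:2504.15956, 2025.
\bibitem{huben} R.~Huben and V.~Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.
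\bibitem{karbevski} M.~Karbevski and A.~Mijoski. Key and value weights are probably all you need. arXiv:2510.23912, 2025.
\bibitem{kayyam} A.~Kayyam, A.~Madan Gopal, and M.~A. Lewis. Do transformers need three projections? Systematic study of QKV variants. arXiv:2606.04032, 2026.
\bibitem{kidger} P.~Kidger and T.~Lyons. Universal approximation with deep narrow networks. In \emph{COLT}, 2020.
\bibitem{kitaev} N.~Kitaev, L.~Kaiser, and A.~Levskaya. Reformer: The efficient transformer. In \emph{ICLR}, 2020.
\bibitem{pinkus} V.~Y. Lin and A.~Pinkus. Fundamentality of ridge functions. \emph{Journal of Approximation Theory}, 75:295--311, 1993.
\bibitem{liu} J.~Liu, A.~Andoni, and D.~Hsu. Fixed universal transformers. arXiv:2605.31423, 2026.
\bibitem{ndubuaku} H.~Ndubuaku et al. A controlled study of attention-only transformers. arXiv:2607.18363, 2026.
\bibitem{ramsauer} H.~Ramsauer et al. Hopfield networks is all you need. In \emph{ICLR}, 2021.
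\bibitem{sukhbaatar} S.~Sukhbaatar, E.~Grave, G.~Lample, H.~Jegou, and A.~Joulin. Augmenting self-attention with persistent memory. arXiv:1907.01470, 2019.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. In \emph{NeurIPS}, 2017.
\bibitem{aot} P.~Wang, Y.~Lu, Y.~Yu, D.~Pai, Q.~Qu, and Y.~Ma. Attention-only transformers via unrolled subspace denoising. In \emph{ICML}, 2025. arXiv:2506.03790.
\bibitem{crate} Y.~Yu, S.~Buchanan, D.~Pai, T.~Chu, Z.~Wu, S.~Tong, B.~Haeffele, and Y.~Ma. White-box transformers via sparse rate reduction. In \emph{NeurIPS}, 2023.
\bibitem{yun} C.~Yun, S.~Bhojanapalli, A.~S. Rawat, S.~Reddi, and S.~Kumar. Are transformers universal approximators of sequence-to-sequence functions? In \emph{ICLR}, 2020.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout, $c$ denotes a positive absolute constant that may change between occurrences. Numbered constants are fixed.

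\subsection{Preliminary Results}

We work with an intermediate model. Define position features in $\R^8$ by $\phi_0=(1,0,\dots,0)$ and
\[
\phi_i=\big(1,\ 1,\ \cos(i/N),\ \sin(i/N),\ i,\ i^2,\ (-1)^i,\ 1/\#V_i\big),\qquad i\in[N].
\]
They satisfy $\|\phi_i\|\le3N^2$. For distinct $i,j\in[N]$ we will use
\begin{equation}\label{eq:sep}
1-\cos\frac{i-j}{N}\ge\frac1{3N^2}.
\end{equation}

\begin{defi}\label{def:prog}
Split the coordinates of $\R^{\bar n}$ into $K$ \emph{blocks} and a set of \emph{free} coordinates that includes the first $d$. A \emph{step} with parameters $(A,B,\Gamma,\Gamma')$ acts on $x_0,\dots,x_N\in\R^{\bar n}$. It first makes the \emph{move} $x_i\leftarrow Ax_i+B\phi_i$. It then forms \emph{key biases} $\beta_j=\Gamma x_j+\Gamma'\phi_j\in\R^K$ and, in each block $k$, updates the part $y_i$ of $x_i$ in that block by
\begin{equation}\label{eq:step}
y_i\leftarrow y_i+\eta\sum_{j\in\{0\}\cup V_i}\mathrm{softmax}_j\big(\ip{y_i}{y_j}+\beta_{jk}\big)\,y_j .
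\end{equation}
A \emph{program} is a sequence of $S$ steps. It starts with the input in the first $d$ coordinates of tokens $1,\dots,N$ and zeros elsewhere. Its output is read from the same entries.
\end{defi}

A program is \emph{$\tau$-rigid} if every $A$ is orthogonal and $\|A-I\|\le\tau$. A \emph{pinned} program is the variant in which the first columns of $B$ and $\Gamma'$ vanish and token $0$ is never updated, so that $x_0=0$ and $\beta_0=0$. Programs are not pinned unless we say so.

By an \emph{affine function of a token} we mean a linear function of $x_i$ and the last seven entries of $\phi_i$. Such functions include the constants on tokens $i\ge1$, and they vanish at token $0$ when $x_0=0$.

Given $\X$ and $\eps,\tau\in(0,1)$, call a program \emph{$P$-bounded} if
\begin{equation}\label{eq:P}
P\ge\max\{P_0,\ N,\ S,\ \bar n,\ \eta,\ 1/\eta,\ 1/\eps,\ 1/\tau\}
\end{equation}
and $P$ bounds all parameter norms and all token norms, before and after moves, on inputs in $\X$. Here $P_0$ is a large absolute constant. A \emph{$\delta$-approximate run} is a run in which the initial state and the result of each step may be perturbed by at most $\delta$ in $|\cdot|$.

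\begin{lemma}\label{lem:stable}
Suppose $P$ satisfies \eqref{eq:P} and bounds the parameter norms of a program, pinned or not. Consider the exact run and a $\delta$-approximate run on the same input. If one of them has all token norms at most $P$, then the two stay within $P^{cS}\delta$ of each other, provided $P^{cS}\delta\le1$.
\end{lemma}
\begin{proof}
The softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. On states with $|\cdot|\le P+1$, the logits and values in \eqref{eq:step} are bounded by $P^c$ and are $P^c$-Lipschitz. So each step is $P^c$-Lipschitz there, and the claim follows by induction on the steps.
\end{proof}

\subsection{Shifts and Key Biases from Tilts}

\begin{prop}\label{prop:tilt}
Consider a $P$-bounded $\tau$-rigid program with $S$ steps and $n_0$ free coordinates. Let $U$ be an orthogonal family that has, for each block, a separate head of dimension at least the block size plus one. Suppose $D-\sum_kp_k\ge n_0+8$. Then an AoT with $S$ layers and tilt at most $3S\tau$ about $U$ agrees with the program within $\eps$ on $\X$. Its matrices $E,W^T$ have orthonormal columns, and its positional encodings span at most eight dimensions and have norm at most $P^{cS^3}$.
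\end{prop}

\begin{proof}
For a skew-symmetric $\Xi$, the matrix $e^\Xi$ is orthogonal and satisfies $\|e^\Xi-I\|\le\|\Xi\|$ and $\|e^\Xi-I-\Xi\|\le\|\Xi\|^2$.

\paragraph{Step 1: removing key biases.} Add one coordinate to each block, and collect these coordinates in $r_i\in\R^K$. Put $\Lambda=P^{c_1S}$ with $c_1$ large, and $R_l=\Lambda^{S+1-l}$. Set all key biases to zero, and replace move $l$ by three operations.
\begin{enumerate}[label=(\alph*)]
\item Make the original move on $x_i$. If $l>1$, subtract $(1+\eta)R_{l-1}\mathbf 1$ from $r_i$.
\item Apply $e^\Xi$, where $\Xi(x,r)=R_l^{-1}(-\Gamma^Tr,\ \Gamma x)$.
\item Add $R_l\mathbf 1+R_l^{-1}\Gamma'\phi_i$ to $r_i$.
\end{enumerate}
The first entry of every $\phi_i$ is $1$, so these operations form a single move. Its matrix is orthogonal and within $\tau+P/\Lambda\le2\tau$ of $I$.

We show by induction that the $x$-part is a $P^c/\Lambda$-approximate run of the original program, and that after step $l$
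\begin{equation}\label{eq:slack}
\|r_i-(1+\eta)R_l\mathbf 1\|\le P^{c_0}/R_l .
\end{equation}
By the induction hypothesis and Lemma~\ref{lem:stable}, the $x$-part has norm at most $P+1$ before step $l$. After (a) we have $\|r_i\|\le P^{c_0}/(\Lambda R_l)$, which also holds for $l=1$. Let $\beta_i=\Gamma x_i+\Gamma'\phi_i$ be evaluated at this point. Operation (b) changes $x_i$ by at most $P^c/R_l^2$. After (c),
\[
r_i=R_l\mathbf 1+\hat\beta_i/R_l,\qquad \|\hat\beta_i-\beta_i\|\le P^c/\Lambda\le1 .
\]
The new coordinate of block $k$ contributes to the logit the term
\[
r_{ik}r_{jk}=R_l^2+\hat\beta_{ik}+\hat\beta_{jk}+\hat\beta_{ik}\hat\beta_{jk}/R_l^2 .
\]
The first two summands do not depend on $j$ and cancel in the softmax. The others equal $\beta_{jk}$ up to $P^c/\Lambda$. Hence the $x$-part makes the original step up to $P^c/\Lambda$.

After attention, $r_{ik}$ differs from $(1+\eta)R_l$ by at most $(1+\eta)(\max_j|\beta_{jk}|+1)/R_l$. This bound does not involve $c_0$, so it gives \eqref{eq:slack} for an absolute $c_0$ and closes the induction. By Lemma~\ref{lem:stable}, the output error is at most $\eps/2$. The new program is $P_1$-bounded with $P_1=P^{cS^2}$.

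\paragraph{Step 2: removing shifts.} Let $x_i$, $A$ and $B$ now refer to the program from Step 1. Append eight free coordinates $\omega_i$, initialized to $\Omega\phi_i$, where $\Omega=P_1^{c_2S}$. Replace each move by the orthogonal map $e^\Xi(A\oplus I)$, where
\[
\Xi(x,\omega)=\Omega^{-1}(B\omega,\ -B^Tx).
\]
This map is within $3\tau$ of $I$. As long as $\|x_i\|\le P_1+1$ and $\|\omega_i-\Omega\phi_i\|\le1$, it sends $(x_i,\omega_i)$ to within $P_1^c/\Omega$ of $(Ax_i+B\phi_i,\omega_i)$. For large $c_2$, induction and Lemma~\ref{lem:stable} show that both conditions persist for all $S$ steps and that the output changes by at most $\eps/2$.

\paragraph{Step 3: changing frames.} Identify each block with columns of its head in $U$, and the free coordinates with orthonormal vectors perpendicular to $U$. Extend the moves by the identity on the unused directions, which start at zero and remain zero. The network is now $\tilde Z^{(l)}=F_U(A_l\tilde Z^{(l-1)})$, with $A_l$ orthogonal and $\|A_l-I\|\le3\tau$.

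Put $Q_l=A_l\cdots A_1$ and $U^{(l)}=Q_l^TU$. Then $\|U^{(l)}-U\|\le3S\tau$. By \eqref{eq:frame}, the AoT with these bases and the same initial state has $Z^{(l)}=Q_l^T\tilde Z^{(l)}$. Take $E$ to be the inclusion of the first $d$ free coordinates, $e_i=\Omega\phi_i$ in the eight new coordinates, and $W=E^TQ_S$.
\end{proof}

\subsection{Arbitrary Linear Maps from Small Rotations}

The next proposition is the core of the proof. Its pattern of using scratch space and then restoring it recalls reversible computation \cite{bennett}. Here the scratch space is restored by negative feedback through the softmax, and the simulated moves need not be invertible.

\begin{prop}\label{prop:erase}
Every $P$-bounded pinned program with $S$ steps and width $\bar n$ agrees within $\eps$ on $\X$ with a $P^{cS}$-bounded $\tau$-rigid program with $15S$ steps. The latter has the same free coordinates, one more coordinate in each block, and at most $4\bar n$ additional blocks of size four.
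\end{prop}

\begin{proof}
The key biases of the given program are at most $P^4$ in absolute value. Add to each block a coordinate that every move sets to $P^3$ on tokens $i\ge1$, and subtract $P^6$ from the biases of these tokens. This changes no logit of a query $i\ge1$, so the output is unchanged. The program is now $P^c$-bounded, and
\begin{equation}\label{eq:neg}
\beta_{jk}\le-P^3\qquad(j\ge1)
\end{equation}
at all states within distance one of its runs. We call its at most $2\bar n$ coordinates the \emph{work coordinates}. To each of them we attach two new blocks of size four, called \emph{cells}.

In this proof, $O(\cdot)$ hides a factor $P^c$, uniformly over tokens and inputs. We put $\lambda=P^{c_3S}$, where $c_3$ is chosen after all the hidden exponents. We first describe an \emph{idealized run}. In it, token $0$ has state zero and bias zero, so its logit as a key is always zero. We delete from the softmax certain terms whose logits are at most $-P^3$, and restore them at the end.

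\paragraph{Idle blocks.} Suppose a block has contents $O(1)$. Give it the bias $-\lambda$ on all tokens $j\ge1$, and delete these terms. All tokens then attend to token $0$, and the block is unchanged. Blocks are idle unless stated otherwise.

\paragraph{Firing a cell.} Let $a_i=2^{-1/2}(\cos(i/N),\sin(i/N),1)$, a unit vector. Between firings, a cell of token $i\ge1$ holds $(s_ia_i,\xi_i)$ for two scalars $s_i,\xi_i$. Both are linear functions of the state, since $s_i$ is $\sqrt2$ times the third coordinate.

A firing has parameters $\mu\ge\lambda$, $\vartheta\in\{0,\mu^3\}$, and an affine function $\ell$ of the token. The move adds $(\mu^2a_i,\vartheta)$ for $i\ge1$, so that the cell holds $y_i=((\mu^2+s_i)a_i,\ \vartheta+\xi_i)$. Put $t_i=\ell_i+s_i^2+\xi_i^2$, and give tokens $j\ge1$ the key bias
\[
t_j-\|y_j\|^2=\ell_j-\mu^4-2\mu^2s_j-\vartheta^2-2\vartheta\xi_j .
\]
This is an affine function of the shifted token, because all shifts are linear in $\phi_j$.

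Assume that $s,\xi,t=O(1)$ for all tokens, as will be the case in every use. A query $i\ge1$ has logit $t_i$ with itself. By \eqref{eq:sep}, its logit with any $j\notin\{0,i\}$ is
\[
t_j+\ip{y_i-y_j}{y_j}=-\mu^4\big(1-\ip{a_i}{a_j}\big)+O(\mu^3)\le-P^3 .
\]
Query $0$ has logit $t_j-\|y_j\|^2\le-P^3$ with every $j\ge1$. Delete all these terms. Token $0$ stays at zero, and $y_i$ becomes $(1+\eta\sigma(t_i))y_i$.

Put $\kappa=1+\eta/2$ and $h=\sigma-1/2$. At the start of the next move, subtract $\kappa(\mu^2a_i,\vartheta)$. Dropping the token index, the net effect is
\begin{equation}\label{eq:fire}
s^+=\kappa s+\eta(\mu^2+s)h(t),\qquad \xi^+=\kappa\xi+\eta(\vartheta+\xi)h(t).
\end{equation}
We have $|h(t)|\le|t|/4$ and $|h(t)-t/4|\le|t|^3$.

\paragraph{Writing to a cell.} For affine functions $\chi,\psi$ of the token, let $\mathrm{Write}(\mu,\chi,\psi)$ be the firing with $\vartheta=\mu^3$ and $\ell=4(\chi-\kappa\xi)/(\eta\mu^3)-\psi$. Then
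\[
t=\frac{4(\chi-\kappa\xi)}{\eta\mu^3}+\Delta,\qquad \Delta:=s^2+\xi^2-\psi .
\]
Suppose that $s=O(1)$ and that $\chi$, $\xi$ and $\mu^3\Delta$ are $O(g)$ for some $g\le1$. Then $t=O(g\mu^{-3})$, and \eqref{eq:fire} gives
\begin{equation}\label{eq:write}
\xi^+=\chi+\frac\eta4\mu^3\Delta+O(g^2\mu^{-3}),\qquad s^+=O(|s|+g/\mu).
\end{equation}

\paragraph{Simulating one step.} Now fix $\mu=\lambda^8$ and $\nu=\lambda^4$. Assume that the work coordinates are $O(1)$ and that every cell is \emph{clean}, meaning that $|s|,|\xi|\le\lambda^{-32}=\mu^{-4}$. This holds initially.

We treat all work coordinates in parallel. Let $w$ be one of them, and let $w_*$ be the value assigned to it by the move being simulated. Thus $w_*=O(1)$ is an affine function of the token. Denote the two cells of $w$ by $(s,\xi)$ and $(\tilde s,\tilde\xi)$.

\emph{Step 1: load.} Apply $\mathrm{Write}(\mu,\chi,0)$ to the first cell, with $\chi=(w_*-w\cos\tau)/\sin\tau$. Here $\Delta=O(\mu^{-8})$. By \eqref{eq:write} with $g=1$, we obtain $\xi=\chi+O(\mu^{-3})$ and $s=O(\mu^{-1})$.

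\emph{Step 2: rotate and copy.} In the move, apply
\[
(w,\xi)\leftarrow(w\cos\tau+\xi\sin\tau,\ -w\sin\tau+\xi\cos\tau).
\]
These rotations act in disjoint planes, so the move is $\tau$-rigid. All other moves will be pure shifts. Now $w=w_*+O(\mu^{-3})$, and $\xi$ has a value $u=O(1)$ that we must erase. Apply $\mathrm{Write}(\mu,\mu^{-3}u,0)$ to the second cell. With $\Delta=O(\mu^{-8})$ and $g=\mu^{-3}$, we obtain
\[
\tilde\xi=\mu^{-3}u+O(\mu^{-5}),\qquad\tilde s=O(\mu^{-4}).
\]

\emph{Step 3: square.} Apply $\mathrm{Write}(\mu,0,0)$ to the second cell. Now $\Delta=\mu^{-6}u^2+O(\mu^{-8})$, and $g=\mu^{-3}$ is again admissible. Hence
\[
\tilde\xi=\frac\eta4\mu^{-3}\big(u^2+O(\mu^{-2})\big),\qquad\tilde s=O(\mu^{-4}).
\]

\emph{Step 4: erase.} Apply $\mathrm{Write}(\nu,0,4\mu^3\tilde\xi/\eta)$ to the first cell. The term $u^2$ cancels, leaving $\Delta=O(\mu^{-2})=O(\nu^{-4})$. By \eqref{eq:write} with $g=1$, we obtain $s,\xi=O(\nu^{-1})$. The contents of both cells are now $O(\lambda^{-4})$.

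\emph{Steps 5--14: clean.} Suppose a cell has $s,\xi=O(g)$ with $g\le\lambda^{-4}$. First apply $\mathrm{Write}(\lambda,0,0)$. Since $\lambda^3\Delta=O(\lambda^3g^2)=O(g)$, this gives $\xi=O(\lambda^3g^2)$ and $s=O(g)$. Then fire with scale $\lambda$ in place of $\mu$, with $\vartheta=0$, and with $\ell=-4\kappa s/(\eta\lambda^2)$. Here $t=\ell+O(g^2)=O(g\lambda^{-2})$, so \eqref{eq:fire} gives
\[
s^+=O(\lambda^2g^2),\qquad \xi^+=O(\lambda^3g^2).
\]
Two steps thus replace $g$ by $\lambda^3g^2$. Apply five such rounds to both cells. The exponent of $1/\lambda$ goes through $4,5,7,11,19,35$. The final contents are $O(\lambda^{-35})$ and hence at most $\lambda^{-32}$, so the cells are clean again. Cleanliness involves no hidden factor, so the factors do not accumulate from one simulated step to the next.

\emph{Step 15: attend.} Leave the cells idle, and give the work blocks the biases of the simulated step. By \eqref{eq:neg}, we may delete the terms $j\ge1$ for query $0$. What remains is exactly the pinned update.

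\paragraph{Error bound.} The work coordinates follow an $O(\lambda^{-24})$-approximate run of the pinned program. For large $c_3$, Lemma~\ref{lem:stable} keeps them within $\eps/2$ of the exact run, before and after each move. By induction, this justifies both the assumption that they are $O(1)$ and the use of \eqref{eq:neg}.

All parameters and all states of the idealized run are bounded by $\lambda^c$. Restoring the deleted terms changes each softmax by at most $2Ne^{-P^3}$ in $\ell_1$. So the idealized run is a $\lambda^ce^{-P^3}$-approximate run of the rigid program. By Lemma~\ref{lem:stable}, it differs from the exact run by at most
\[
\lambda^{cS}e^{-P^3}\le\exp\big(cP^2\log P-P^3\big)\le\eps/2,
\]
where we used $S\le P$, $1/\eps\le P$ and $P\ge P_0$.
\end{proof}

\subsection{Transformer Sublayers from Pinned Programs}

\begin{prop}\label{prop:compile}
In the setting of Theorem~\ref{thm:main}, let $P_*=LMN(\eta+\eta^{-1})/(\eps\tau)$. There is a $P_*^c$-bounded pinned program with $O(L)$ steps that agrees with $T$ within $\eps$ on $\X$. It has $H$ blocks of size $2p$, $O(n)$ blocks of size three, and $O(n)$ free coordinates. The implied constants are absolute.
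\end{prop}

\begin{proof}
We store data in free coordinates, which attention does not change. Each subroutine ends by setting its scratch coordinates and all blocks to zero.

Let $P\ge P_*$, and consider operations whose inputs and coefficients are bounded by $P^c$. Call an operation \emph{realizable at level $P$} if, for every $Q\ge P$, a $Q^c$-bounded pinned program with $O(1)$ steps computes it within $1/Q$ and preserves the other stored data. Affine functions of a token are realized exactly by a move. We use two closure rules.
\begin{itemize}[leftmargin=*]
\item \emph{A composition of a bounded number of realizable operations is realizable.} Approximate the last operation within $1/(2Q)$. By Lemma~\ref{lem:stable}, an input error of $Q^{-c}$ changes the output of its program by at most $1/(2Q)$. Approximate the earlier operations to that accuracy.
\item \emph{Limits with a polynomial rate are realizable.} Suppose that, for all $\mu\ge P^c$, an operation $G_\mu$ is realizable at level $\mu$ with uniform constants and $|G_\mu-G|\le P^c/\mu$. Taking $\mu$ to be a power of $Q$ shows that $G$ is realizable at level $P$. We write $G_\mu\to G$ in this situation.
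\end{itemize}

\paragraph{Symmetric attention.} For stored vectors $y_i,v_i$ and scalars $\beta_i$, define
\[
\mathrm{SA}_i(y,\beta,v)=\frac{\sum_{j\in V_i}e^{\ip{y_i}{y_j}+\beta_j}\,v_j}{1+\sum_{j\in V_i}e^{\ip{y_i}{y_j}+\beta_j}} .
\]
Load $(y_i,v_i/\mu)$ into a block and use the biases $\beta_j$. The values change the logits by at most $P^c/\mu^2$. After attention, subtract $v_i/\mu$ from the second part and multiply by $\mu/\eta$. The result is within $P^c/\mu^2$ of $\mathrm{SA}_i$, so $\mathrm{SA}$ is realizable. A large block handles $y,v\in\R^p$, and a small block handles $y\in\R^2$, $v\in\R$. Values of dimension $O(p)$ take $O(1)$ passes through a large block.

\paragraph{Scalar functions.} Given scalars $t_i$, take $y_i=\mu(\cos(i/N),\sin(i/N))$, $\beta_i=t_i-\mu^2$ and $v_i=1$. By \eqref{eq:sep}, $\mathrm{SA}_i\to\sigma(t_i)$. Next,
\[
\mu^2\,\frac{\sigma(1+t/\mu)+\sigma(1-t/\mu)-2\sigma(1)}{\sigma''(1)}\to t^2,\qquad t\,\sigma(\mu t)\to\max(t,0).
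\]
The first limit is a standard device (see, e.g., \cite{kidger}). By polarization it gives products, which the second limit uses. Also $\mu\,\sigma(t-\log\mu)\to e^t$ for $t\le c\log P$. SiLU and the $\tanh$ form of GELU are of the form $t\,\sigma(\alpha t+\alpha't^3)$. Hence all activations in Definition~\ref{def:tf} are realizable, with $O(1)$ small blocks per entry.

\paragraph{Previous and last tokens.} Take $y_i=\mu i$ and $\beta_j=-\mu^2(j+j^2/2)$. The logit of key $j$, including $j=0$, is
\[
\frac{\mu^2}{2}\big((i-1)^2-(j-i+1)^2\big).
\]
So $\mathrm{SA}_i\to v_{i-1}$, where $v_0=0$. With $y=0$ and $\beta_j=\mu j$, we get $\mathrm{SA}_i\to v_{i^*}$, where $i^*=\max V_i$.

\paragraph{Untied attention without normalization.} Suppose that all visible logits satisfy $|\ip{q_i}{k_j}|\le1+\log M$. Put $\bar v_j=(v_j,1)$ for $j\ge1$, and put $k_0=0$ and $\bar v_0=0$. Congruences below are modulo two. For $a,r\in\{0,1\}$, define
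\[
(y_j,\beta_j)=\begin{cases}(q_j,\ -\mu),&j\equiv a,\\(k_{j-r},\ -\log\mu),&j\not\equiv a,\end{cases}
\]
and give token $j$ the value $\bar v_{j-r}$. These data are realizable by the previous-token operation and by products with $(1\pm(-1)^j)/2$. At tokens $i\equiv a$,
\[
\mu\,\mathrm{SA}_i\to\sum_{j\in V_i,\ j\not\equiv i}e^{\ip{q_i}{k_{j-r}}}\,\bar v_{j-r}.
\]
At the other tokens, multiply the result by zero before passing to the limit.

Now sum over $a$ and $r$. For a given $i$, the indices $j-r$ cover each element of $V_i=[i^*]$ exactly once, except that $i^*$ is missed when $i^*\equiv i$. The index $0$ contributes nothing. The missing term is realizable by the last-token operation, products and an exponential. The indicator of $i^*\equiv i$ is an affine function of the token under either mask. We have therefore realized
\begin{equation}\label{eq:unnorm}
\frac1{\#V_i}\sum_{j\in V_i}e^{\ip{q_i}{k_j}}\,(v_j,1).
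\end{equation}
Its last coordinate lies in $[M^{-3},M^3]$.

\paragraph{Inverse square roots.} Let $g$ be the piecewise linear interpolant of $s^{-1/2}$ at the powers of two. On $[M^{-3},M^3]$, it is an affine combination of $O(\log M)$ ReLUs with coefficients at most $M^c$. Put $u=s\,g(s)^2-1$. By scaling, it suffices to compute $u$ on $[1,2]$, where one finds $0\le u\le0.1$. We have
\[
s^{-1/2}=g(s)\,\Psi(e^u-1),\qquad\Psi(\omega)=(1+\log(1+\omega))^{-1/2}.
\]
The function $\Psi$ is holomorphic near the disk $|\omega|\le1/2$ and bounded by $2$ on it. Its $j$th Taylor coefficient is thus at most $2^{j+1}$ in absolute value. Since $0\le e^u-1\le1/4$, its Taylor polynomial $\Psi_J$ of degree $J$ has error at most $2^{1-J}$ there. Expanding in powers of $e^u$ gives
\[
\rho(s):=g(s)\Psi_J(e^u-1)=g(s)\sum_{j=0}^J\alpha_je^{ju},\qquad\sum_j|\alpha_j|\le4^{J+1}.
\]
On $[M^{-3},M^3]$ we have $|\rho(s)-s^{-1/2}|\le M^c2^{-J}$. Take $J=\lceil c_4\log(M/\eps)\rceil$. All coefficients and exponentials are then at most $P^c$. So $\rho$ is realizable with $O(\log(M/\eps))$ small blocks.

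\paragraph{Assembling the sublayers.} Consider a sublayer on inputs that satisfy the bounds of Definition~\ref{def:scale}. Replace the inverse square root in LayerNorm by $\rho$; its argument lies in $[M^{-3},M^3]$. For large $c_4$, this changes the logits by at most one. Compute each attention head from \eqref{eq:unnorm}, multiplying the first $p$ coordinates by $\rho^2$ evaluated at the last. The modified sublayer is within $M^c2^{-J}\le\eps/(2M)$ of the original.

The modified sublayer is a bounded composition of the operations above, with heads and coordinates processed in parallel. It uses $H$ large blocks and $O(d+m+Hp+H\log(M/\eps))=O(n)$ small blocks and free coordinates. Realize it within $\eps/(2M)$ at level $P_*$, and concatenate the $L$ programs. Definition~\ref{def:scale}, with $\delta=\eps/M$, shows inductively that each program receives an input satisfying the required bounds. It also shows that the final error is at most $\eps$.
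\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply each of the three propositions with accuracy $\eps/3$. Proposition~\ref{prop:compile} gives a $P_*^c$-bounded pinned program with $S=O(L)$ steps. Put $\tau'=\tau/(45S)$. After increasing $c$, condition \eqref{eq:P} also holds with $\tau'$ in place of $\tau$.

Proposition~\ref{prop:erase} gives a $P_*^{cL}$-bounded $\tau'$-rigid program with $15S$ steps. It has $H$ blocks of size $2p+1$, $O(n)$ blocks of size four, and $O(n)$ free coordinates. For large $C$, the family $U$ therefore satisfies the hypotheses of Proposition~\ref{prop:tilt}.

We obtain an AoT with $15S$ layers, tilt at most $45S\tau'=\tau$, and total error at most $\eps$. Its positional encodings have norm at most $(P_*^{cL})^{cL^3}$, which proves \eqref{eq:range}. The remaining assertions are part of Proposition~\ref{prop:tilt}.
\end{proof}

\section{Proof of Theorem~\ref{thm:dich}}\label{app:dich}

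Part (i) rests on a rank obstruction of a kind known for ridge functions \cite{pinkus} and for single attention layers \cite{amsel}. Shared orthogonal subspaces make it persist at every depth.

\begin{proof}
(i) By orthogonality, $Y_k=U_k^TZ$ evolves as $Y_k\leftarrow Y_k+\eta Y_k\varphi(Y_k^TY_k)$, independently of the other heads. The component of $Z$ perpendicular to $U$ does not change. Since the readout is linear,
\[
g(X)=\sum_{k=0}^Kg_k(A_kX)
\]
for continuous functions $g_k$. Here $A_k=U_k^TE$ for $k\ge1$, and $A_0$ is a single row that accounts for the perpendicular component. Every $A_k$ has rank less than $d$.

Choose a unit vector $v\in\ker A_k$, and put $R=I-2vv^T$. Then $RX$ has the same law as $X$, while $A_kRX=A_kX$ and $\det(RX)=-\det X$. Hence $\mathbb E[g_k(A_kX)\det X]=0$ for each $k$. It follows that $\mathbb E(g(X)-\det X)^2=\mathbb E\,g(X)^2+1\ge1$.

(ii) We may assume $\eps,\tau<1$. We use the operations from the proof of Proposition~\ref{prop:compile}. The previous-token and last-token operations can be run coordinate by coordinate in blocks of size three. Repeating the first gives token $i$ the list $(x_i,\dots,x_1,0,\dots,0)$. In the bidirectional case, the second then gives every token the complete list.

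In either case, column $i$ of $G(X)$ is a function of the pair formed by $i$ and this list. The pairs range over a compact set, on which that function is continuous, because a continuous surjection between compact Hausdorff spaces is a quotient map. By the Stone--Weierstrass theorem, a polynomial map approximates it within $\eps/4$.

This polynomial is a finite composition of affine maps and products. A pinned program with blocks of size three therefore approximates $G$ within $\eps/2$, and its layout and number of steps do not depend on $\eta$ or $\tau$. By compactness, it is $P$-bounded for some $P$. Apply Propositions~\ref{prop:erase} and~\ref{prop:tilt} with accuracy $\eps/4$ and a sufficiently small rigidity parameter. All heads of the resulting AoT can be taken to have dimension five.
\end{proof}

\end{document}
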